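# ON THE $L^p$ LIPSCHITZ CONTINUITY OF CONJUGATION AT OPTIMAL TRANSPORT POTENTIALS

Claude

*Autonomous unpublished manuscript*

The dual of an optimal transport problem is solved by a potential and its conjugate. This article asks when the $L^p$ distance between two potentials under the source measure, $1\le p<\infty$, bounds the $L^p$ distance between their conjugates under the target. We consider an atomless source whose support is compact with nonempty interior, and a $C^3$, twisted, nondegenerate surplus. The bound holds uniformly over targets if and only if three conditions are met: the support is convex in the coordinates induced by the surplus, the surplus satisfies Loeper's form of the weak Ma–Trudinger–Wang condition, and the source is uniformly doubling on convex sets in those coordinates. For the quadratic cost, the characterization is unchanged if the constant may depend on the target. For that cost we also treat a single potential with Hessian bounded above and below on a convex support, and we find the exact Hölder exponent for nonconvex $C^2$ supports with densities bounded above and below. The main tool is a covering lemma for the sections of an arbitrary potential.

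## 1. INTRODUCTION

In a matching market, the two solutions of the dual transport problem are the equilibrium payoffs of the two sides, such as wages and profits. Semi-dual methods estimate one of them, the potential $\varphi$, and recover the other as the conjugate $\varphi^*$. Conjugation does not increase the supremum norm. Statistical errors, however, are usually measured in $L^p$, and since the conjugate is a supremum, an error on a small set can change it on a large one.

Gunsilius (2022, Lem. 4) meets this issue when deriving a convergence rate for Brenier potentials. That lemma asserts that
$$
\|\psi^*-\varphi^*\|_{L^p(P_Y)}\le C\,\|\psi-\varphi\|_{L^p(P_X)} \tag{1}
$$
whenever $\psi$ is strictly convex and $\varphi$ is the Brenier potential between absolutely continuous measures $P_X$ and $P_Y$. Its application needs $C$ to be independent of $\psi$. Read in this way, (1) is true under the assumptions of the main theorem of that article, but false in the generality of the lemma (see Section 2.4). We ask for which sources and which costs it is true.

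The closest earlier result comes from Kähler geometry. Darvas (2015, Thm. 5.5) compares the $L^p$ Mabuchi distance between two Kähler potentials with the $L^p$ norms of their difference; explicit constants are in Darvas (2019). For toric potentials (Guedj, 2014, Sect. 4), this gives (1) for the quadratic cost and the uniform measure on a moment polytope. The case of the quadratic cost with a density bounded above and below on a convex body should therefore be regarded as known. Delalande and Mérigot (2023, Prop. 3.1) prove an inequality in the opposite direction, involving the targets of both potentials. Results on estimation and stability, such as those of Hütter and Rigollet (2021), González-Sanz, Mordant, and Sheng (2026), and Letrouit and Manole (2026), concern the effect of sampling or perturbing the measures. We know of no necessary condition for (1), and of no proof of it at arbitrary potentials for general costs or for sources without a density.

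Theorem 1 gives a necessary and sufficient condition. For an atomless source whose support is compact with nonempty interior, and a $C^3$, twisted, nondegenerate surplus, (1) holds uniformly over targets exactly when three hypotheses hold together. All three are familiar from the regularity theory of transport maps:

- convexity of the support (Caffarelli, 1992a);
- the curvature condition of Ma, Trudinger, and Wang (2005), in the weak form studied by Loeper (2009);
- doubling on convex sets (Caffarelli, 1992b; Jhaveri and Savin, 2022).

Regularity of the map plays no part in the proof. The target may be discrete, and the source need not have a density.

Two further results concern the quadratic cost. Theorem 2 shows that the same conditions are necessary even if $C$ may depend on the target. It also shows that on a convex support, at a potential with Hessian bounded above and below, (1) is equivalent to doubling on balls. Proposition 1 measures the loss on nonconvex $C^2$ supports with densities bounded above and below. For bounded targets, the best exponent on the right of (1) drops to $1-pd/((p+1)(p+d))$.

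Section 2.1 states the three conditions, Section 2.2 the covering lemma, and Section 2.3 the main results. Section 2.4 gives examples and consequences for estimation, and Section 3 concludes. Appendix A collects background, and Appendix B contains the proofs.

## 2. LIPSCHITZ BOUNDS

The following setting is in force throughout.

- $P_X$ is an atomless probability measure on $\mathbb R^d$. Its support $\mathcal X$ is compact and has nonempty interior.
- $\mathcal Y\subset\mathbb R^d$ is the closure of a nonempty bounded open set. A *target* is any probability measure $P_Y$ on $\mathcal Y$.
- The surplus $\Phi$, which is minus the cost, is $C^3$ on $U\times V$ for open sets $U\supset\mathcal X$ and $V\supset\mathcal Y$. It is *twisted*: the maps $x\mapsto D_y\Phi(x,y)$ and $y\mapsto D_x\Phi(x,y)$ are injective. It is *nondegenerate*: $\det D^2_{xy}\Phi\neq0$.

A real-valued function on $\mathcal X$ is *$\Phi$-convex* if it is a supremum of functions $\Phi(\cdot,y)-c$ with $y\in\mathcal Y$ and $c\in\mathbb R$. The conjugate and the semi-dual functional are
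$$
\psi^*(y)=\max_{x\in\mathcal X}\{\Phi(x,y)-\psi(x)\},\qquad M(\psi)=\int\psi\,dP_X+\int\psi^*\,dP_Y .
$$
A *potential* for $P_Y$ is a $\Phi$-convex minimizer of $M$. The *gap* and the *sections* of $\psi$ are
$$
G_\psi(x,y)=\psi(x)+\psi^*(y)-\Phi(x,y)\ge0,\qquad K_\psi(y,r)=\{x\in\mathcal X:G_\psi(x,y)\le r\}.
$$

The quadratic cost corresponds to $\Phi(x,y)=\langle x,y\rangle$. In that case we take $\mathcal Y$ to be the closed unit ball. Every convex function on $\mathbb R^d$ has a positive multiple that is $\Phi$-convex on $\mathcal X$, and (1) is invariant under rescaling, so this choice loses nothing.

### 2.1. Assumptions

Each $y\in\mathcal Y$ defines coordinates $q_y(x)=D_y\Phi(x,y)$ on $\mathcal X$. Write $\mathcal X_y=q_y(\mathcal X)$, and let $\mu_y$ be the image of $P_X$ under $q_y$.

**Assumption 1** (Convexity). The set $\mathcal X_y$ is convex for every $y\in\mathcal Y$.

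**Assumption 2** (Loeper's condition). For all $y,y'\in\mathcal Y$, the function
$$
F_{y,y'}=\big(\Phi(\cdot,y')-\Phi(\cdot,y)\big)\circ q_y^{-1}
$$
on $\mathcal X_y$ has convex sublevel sets.

**Assumption 3** (Doubling on convex sets). There is $C_0<\infty$ such that
$$
\mu_y(S)\le C_0\,\mu_y\big(z+\tfrac12(S-z)\big) \tag{2}
$$
for all $y\in\mathcal Y$, all compact convex $S\subset\mathcal X_y$, and all $z\in S$.

For a $C^4$ surplus on domains that are convex with respect to each other, Assumption 2 is equivalent to the weak Ma–Trudinger–Wang condition (Loeper, 2009; Kim and McCann, 2010). Our proofs do not use this equivalence. For the quadratic cost, $q_y$ is the identity and Assumption 2 follows from Assumption 1.

### 2.2. Main Lemma

The following lemma says that multiplying the height of a family of sections by a fixed factor increases the measure of their union by a bounded factor.

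**LEMMA 1.** *Under Assumptions 1–3 there is $C<\infty$ with the following property. Let $\psi$ be $\Phi$-convex, $\varepsilon>0$, and $A\subset\mathcal Y$. If a Borel set $E$ contains $K_\psi(y,\varepsilon)$ for every $y\in A$, then $\bigcup_{y\in A}K_\psi(y,6\varepsilon)$ lies in a Borel set of $P_X$-measure at most $C\,P_X(E)$.*

The covering and engulfing results of Caffarelli and Gutiérrez (1996) and Figalli, Kim, and McCann (2013) require control of the Monge–Ampère measure of the potential. Lemma 1 requires none, because it involves only one scale of heights. Its proof is modeled on the cap coverings of convex bodies in Ewald, Larman, and Rogers (1970) and Bárány and Larman (1988).

### 2.3. Lipschitz Bounds for the Conjugate

**THEOREM 1** (Characterization). *Let $1\le p<\infty$. In the setting above, the following are equivalent. In (ii)–(v), $C$ is a finite constant independent of the target $P_Y$, its potential $\varphi$, and the $\Phi$-convex function $\psi$.*

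*(i) Assumptions 1–3 hold.*

*(ii) Inequality (1) holds for all targets.*

*(iii) Inequality (1) holds for all finitely supported targets.*

*(iv) For all targets and all $h>0$,*
$$
P_Y\big(h<|\psi^*-\varphi^*|\le2h\big)\le C\,P_X\big(|\psi-\varphi|>h/2\big).
$$

*(v) For all targets, $M(\psi)-M(\varphi)\le C\|\psi-\varphi\|_{L^1(P_X)}$.*

In particular, the validity of (ii) does not depend on $p$. If Assumption 1 holds and $P_X$ has a density bounded above and below on $\mathcal X$, then Assumption 3 is automatic. For such sources, (ii) characterizes Loeper's condition.

**COROLLARY 1** (Equivalence of distances). *Under Assumptions 1–3, let $\varphi$ and $\psi$ be potentials for targets $P_Y$ and $P_Y'$. With $C$ as in (ii),*
$$
\|\psi-\varphi\|_{L^p(P_X)}\le\|\psi^*-\varphi^*\|_{L^p(P_Y+P_Y')}\le2^{1/p}C\,\|\psi-\varphi\|_{L^p(P_X)} .
$$

The first inequality is that of Delalande and Mérigot (2023) and needs none of the three assumptions. By Theorem 1, it can be reversed uniformly only when all three hold.

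We now specialize to the quadratic cost and let the constant depend on the potential. For a convex $\varphi:\mathbb R^d\to\mathbb R$ that is differentiable at every point of $\mathcal X$, let $P_Y$ be the image of $P_X$ under $D\varphi$. Let $L_p(\varphi)\in[1,\infty]$ be the least $C$ for which (1) holds for all convex $\psi:\mathbb R^d\to\mathbb R$.

**THEOREM 2** (Individual Brenier potentials). *Let $\Phi(x,y)=\langle x,y\rangle$ and $1\le p<\infty$.*

*(a) $L_p(\varphi)$ is finite for every such $\varphi$ if and only if $\mathcal X$ is convex and $P_X$ satisfies (2).*

*(b) Let $\mathcal X$ be convex, and let $\varphi\in C^2(\mathbb R^d)$ satisfy $\alpha I\le D^2\varphi\le\beta I$ with $0<\alpha\le\beta<\infty$. Then $L_p(\varphi)$ is finite if and only if*
$$
\sup_{z\in\mathcal X,\ r>0}\frac{P_X(B(z,2r))}{P_X(B(z,r))}<\infty .
$$

On a smooth nonconvex support a Hölder bound survives, and its exponent does not depend on the shape of the support.

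**PROPOSITION 1** (Nonconvex supports). *Let $\Phi(x,y)=\langle x,y\rangle$ and $1\le p<\infty$. Let $\mathcal X$ be nonconvex and the closure of a bounded open set with $C^2$ boundary. Let $P_X$ have a density between two positive constants on $\mathcal X$. Put*
$$
\gamma=1-\frac{pd}{(p+1)(p+d)} .
$$
*There is $C<\infty$ such that, for all convex $1$-Lipschitz $\varphi,\psi$ on $\mathbb R^d$ with $\|\psi-\varphi\|_{L^p(P_X)}\le1$,*
$$
\|\psi^*-\varphi^*\|_{L^p(P_Y)}\le C\,\|\psi-\varphi\|_{L^p(P_X)}^{\gamma},
$$
*where $P_Y$ is the image of $P_X$ under $D\varphi$. For every such $P_X$, the statement is false with any larger exponent.*

### 2.4. Practical Considerations

Assumption 3 allows the density to vanish. Under Assumption 1, it holds for densities comparable to $\operatorname{dist}(x,\partial\mathcal X)^k$ with $k\ge0$, because the distance to the boundary of $\mathcal X_y$ is concave on $\mathcal X_y$.

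For the quadratic cost, no density is needed at all. Kovalev, Maldonado, and Wu (2007) construct a measure that is not absolutely continuous and gives comparable mass to any two intersecting congruent boxes. Its restriction to a convex body satisfies (2), by John's theorem.

On the other hand, let $P_X=P_Y$ have density proportional to $e^{-1/x_1}$ on $[0,1]^d$, so that $\varphi=|x|^2/2$. This measure is not doubling on balls, and Theorem 2(b) gives $L_p(\varphi)=\infty$. Requiring $\psi$ to be strictly convex changes nothing, since one can add $\varepsilon|x|^2$ and let $\varepsilon\to0$. Absolute continuity is therefore not sufficient in Lemma 4 of Gunsilius (2022).

Under Assumptions 1–3, any $L^p(P_X)$ rate for a $\Phi$-convex estimator $\hat\varphi_n$ of a potential $\varphi_0$ is also an $L^p(P_Y)$ rate for $\hat\varphi_n^*$. Adding a constant to $\hat\varphi_n$ in (1) also gives
$$
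\operatorname{Var}_{P_Y}(\hat\varphi_n^*-\varphi_0^*)\le C^2\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0). \tag{3}
$$
Neither function has to be smooth or strongly convex.

For example, take the quadratic cost and a log-concave density on a convex body contained in a ball of radius $R$. Let $\hat\varphi_n$ be the potential from $P_X$ to a compactly supported estimate $\hat P_Y$. Letrouit and Manole (2026, Thm. 1.4) show that $\operatorname{Var}_{P_X}(\hat\varphi_n-\varphi_0)\le4R^2W_2^2(\hat P_Y,P_Y)$. If $P_X$ also satisfies (2), then (3) bounds the standard deviation of $\hat\varphi_n^*-\varphi_0^*$ under $P_Y$ by $2CR\,W_2(\hat P_Y,P_Y)$.

## 3. CONCLUSION

In the setting of Section 2, conjugation is uniformly Lipschitz from $L^p(P_X)$ to $L^p(P_Y)$ at optimal potentials exactly under convexity, Loeper's condition, and doubling on convex sets. These conditions involve only the source and the surplus, so they can be checked without knowing the target.

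Two questions remain open. We have not characterized (1) at a single irregular potential. We have also not determined the best Hölder exponent when Assumption 2 is the one that fails.

# APPENDIX

## A. DUALITY AND CONVEX SETS

By Kantorovich duality (Villani, 2008, Thm. 5.10), a $\Phi$-convex $\varphi$ is a potential for $P_Y$ if and only if some coupling $\pi$ of $P_X$ and $P_Y$ is concentrated on $\{G_\varphi=0\}$. Throughout the proofs we write
$$
a=\varphi-\psi,\qquad b=\psi^*-\varphi^* .
$$
For all $x$ and $y$,
$$
a(x)-b(y)=G_\varphi(x,y)-G_\psi(x,y). \tag{A.1}
$$
In particular, $b(y)-a(x)=G_\psi(x,y)\ge0$ for $\pi$-almost every $(x,y)$.

For the quadratic cost, let $\ell_x$ be the tangent affine function of $\varphi$ at a point $x\in\mathcal X$ of differentiability. We abbreviate $b(D\varphi(x))$ to $b(x)$, so that
$$
b(x)=\max_{z\in\mathcal X}\{\ell_x(z)-\psi(z)\}\ge a(x). \tag{A.2}
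$$

We use two classical facts (Schneider, 2014). First, a convex body $S\subset\mathbb R^d$ with centroid $0$ satisfies $-S\subset dS$. Second, by Motzkin's theorem, a closed set is convex if every point of $\mathbb R^d$ has a unique nearest point in it. The *gauge* of a convex body $S$ about an interior point $z$ is the convex function $\rho(v)=\inf\{r>0:v\in z+r(S-z)\}$.

**LEMMA 2.** *Let $\nu$ be a finite atomless measure whose support is compact and not convex. There are points $z\ne w$ in the support such that the sets $S_\varepsilon=\operatorname{conv}(\{z\}\cup\bar B(w,\varepsilon))$ have positive measure for all $\varepsilon>0$, while for each $\theta\in(0,1)$,*
$$
\nu\big(z+\theta(S_\varepsilon-z)\big)=0\quad\text{for all small }\varepsilon .
$$

**Proof.** By Motzkin's theorem, some open ball $B$ misses the support and has two points $z\neq w$ of the support on its boundary. The set $S_\varepsilon$ is a neighborhood of $w$, so it has positive measure. The point $z+\theta(w-z)$ lies in $B$. Hence $z+\theta(S_\varepsilon-z)\subset B\cup\{z\}$ for small $\varepsilon$, and this set is null. ∎

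## B. PROOFS

### B.1. Proof of Lemma 1

We first make Assumption 2 quantitative. The next lemma is a version of the quantitative quasiconvexity of Guillen and Kitagawa (2015). We prove it in the form that we need.

**LEMMA 3.** *Under Assumptions 1 and 2 there is an increasing homeomorphism $\Theta$ of $[0,1]$ with the following property. Let $y\in\mathcal Y$, and let $F$ be a real-valued supremum of functions $F_{y,y'}+c$. Then, for $v_0,v_1\in\mathcal X_y$ and $t\in[0,1]$,*
$$
F\big((1-t)v_0+tv_1\big)\le\max\big\{F(v_0),\ (1-\Theta(t))F(v_0)+\Theta(t)F(v_1)\big\}. \tag{B.1}
$$

**Proof.** The right side is nondecreasing in $F(v_0)$ and $F(v_1)$, so it suffices to treat $F=F_{y,y'}$ with $y'\ne y$.

Let $H=\Phi(\cdot,y')-\Phi(\cdot,y)$. Since $\Phi$ is $C^3$, the first two derivatives of $H$ are $O(|y-y'|)$ on $\mathcal X$. Twist, nondegeneracy, and compactness give $|DH|\ge c|y-y'|$ there. The maps $q_y$ and their inverses have uniformly bounded first and second derivatives on $\mathcal X$ and $\mathcal X_y$. Hence
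$$
DF\neq0\quad\text{and}\quad\|D^2F\|\le C_1|DF|\quad\text{on }\mathcal X_y,
$$
with $C_1$ independent of $y$ and $y'$.

At an interior point of $\mathcal X_y$ we have $\langle D^2F\,\xi,\xi\rangle\ge0$ for all $\xi\perp DF$. Otherwise $F$ would have a strict local maximum along a line, contrary to Assumption 2. By continuity the same holds on the whole convex body $\mathcal X_y$.

Let $f(t)=F((1-t)v_0+tv_1)$. Split $v_1-v_0$ into a part orthogonal to $DF$ and a part parallel to it. The parallel part has length $|f'|/|DF|$, so
$$
f''\ge-3C_1|v_1-v_0|\,|f'|\ge-\Lambda|f'|
$$
for a uniform constant $\Lambda>0$.

Put $\Theta(t)=(1-e^{-\Lambda t})/(1-e^{-\Lambda})$ and $g=f\circ\Theta^{-1}$. Then $(\Theta')^2\,(g''\circ\Theta)=f''+\Lambda f'$, so $g''\ge0$ wherever $g'\ge0$. By Assumption 2, $g$ is nonincreasing up to a minimizer and nondecreasing after it, and so it is convex after it. Thus $\max\{g,g(0)\}$ is convex on $[0,1]$, which gives (B.1). ∎

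**Proof of Lemma 1.** Write $K=K_\psi$.

*Step 1: Sections with a common $y$.* The function $G_\psi(\cdot,y)\circ q_y^{-1}$ is a supremum as in Lemma 3, and it vanishes at some $z_y\in\mathcal X_y$. The sets $S(y,r)=q_y(K(y,r))$ are compact and convex. For $R\ge1$ put $\theta_R=\Theta^{-1}(1/R)$. By (B.1) with $v_0=z_y$,
$$
z_y+\theta_R\big(S(y,R\varepsilon)-z_y\big)\subset S(y,\varepsilon). \tag{B.2}
$$
For large $R$ we have $S(y,R\varepsilon)=\mathcal X_y$, so $S(y,\varepsilon)$ has nonempty interior. Let $c_y$ be its centroid, and define the *core*
$$
O_y=q_y^{-1}\Big(c_y+\tfrac12\big(S(y,\varepsilon)-c_y\big)\Big)\subset K(y,\varepsilon).
$$
Choose $m$ with $2^{-m}\le\theta_R$. Applying (2) $m$ times about $z_y$ and once about $c_y$ gives
$$
P_X\big(K(y,R\varepsilon)\big)\le C_0^{m+1}P_X(O_y). \tag{B.3}
$$
In particular, every core has positive measure.

*Step 2: Sections whose cores meet.* We claim that there is $R$, depending only on $d$ and $\Theta$, such that
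$$
O_y\cap O_{y'}\ne\emptyset\quad\Longrightarrow\quad K(y,6\varepsilon)\subset K(y',R\varepsilon). \tag{B.4}
$$
Work in the coordinates $q_y$, translated so that $c_y=0$, and let $S=S(y,\varepsilon)$. Since $-S\subset dS$, (B.2) gives $S(y,6\varepsilon)\subset NS$ with $N=(d+1)/\theta_6$.

Let $w\in\frac12S$ represent a point of $O_y\cap O_{y'}$, and let $v_0\in NS$ represent a point $x\in K(y,6\varepsilon)$. With $\lambda=1/(1+2dN)$,
$$
v_1:=w+\lambda(w-v_0)\in\Big(\frac{1+\lambda}2+\lambda dN\Big)S=S .
$$
Thus $w=(1-t)v_0+tv_1$ with $t=1/(1+\lambda)$. Put $\tau=\Theta(t)<1$.

The function $F=(G_\psi(\cdot,y)-G_\psi(\cdot,y'))\circ q_y^{-1}$ equals $F_{y,y'}$ plus a constant. Gaps are nonnegative, so $F(v_1)\le\varepsilon$ and $F(w)\ge-\varepsilon$. By (B.1),
$$
-\varepsilon\le\max\{F(v_0),\,(1-\tau)F(v_0)+\tau\varepsilon\}.
$$
Hence $F(v_0)\ge-2\varepsilon/(1-\tau)$, and
$$
G_\psi(x,y')=G_\psi(x,y)-F(v_0)\le\Big(6+\frac2{1-\tau}\Big)\varepsilon .
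$$
This proves (B.4).

*Step 3: Covering.* Choose a maximal family of points $y_i\in A$ with pairwise disjoint cores. It is countable, because cores have positive measure. By maximality and (B.4), the Borel set $\bigcup_iK(y_i,R\varepsilon)$ contains $K(y,6\varepsilon)$ for every $y\in A$. By (B.3), its measure is at most
$$
C_0^{m+1}\sum_iP_X(O_{y_i})\le C_0^{m+1}P_X(E).\qquad∎
$$

### B.2. Proof of Theorem 1 and Corollary 1

**First part: Sufficiency.** Assume (i), and let $\pi$ be a coupling concentrated on $\{G_\varphi=0\}$. Put $A=\{y:h<b(y)\le2h\}$ and $\varepsilon=h/2$. By (A.1), $a(x)\ge b(y)-G_\psi(x,y)$ for all $x$ and $y$. Therefore
$$
K_\psi(y,\varepsilon)\subset\{a>h/2\}\quad\text{for every }y\in A .
$$
Now let $G_\varphi(x,y)=0$ and $h<|b(y)|\le2h$. Suppose that $a(x)\ge-h$. Then $b(y)\ge-h$, so $y\in A$ and $G_\psi(x,y)=b(y)-a(x)\le6\varepsilon$. Lemma 1 thus yields
$$
P_Y(h<|b|\le2h)\le P_X(a<-h)+C\,P_X(a>h/2),
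$$
which proves (iv).

Multiplying (iv) by $(2h)^p$ and summing over $h\in2^{\mathbb Z}$ gives $\int|b|^p\,dP_Y\le2\cdot4^pC\int|a|^p\,dP_X$. So (iv) implies (ii), and (ii) contains (iii).

**Second part: Necessity.** Assume (iii), with $C\ge1$.

*Step 1: Sections are doubling in the height.* Let $\psi$ be the maximum of finitely many functions $\Phi(\cdot,y_i)-c_i$. Fix $y\in\mathcal Y$ and $h>0$, write $G=G_\psi(\cdot,y)$, and set
$$
\varphi=\max\{\psi,\ \Phi(\cdot,y)-\psi^*(y)+h\}=\psi+(h-G)_+ .
$$
Since $\min G=0$, we have $\varphi^*(y)=\psi^*(y)-h$.

Send $\{G\le h\}$ to $y$, and send every other $x$ to the first $y_i$ that attains the maximum defining $\psi(x)$. The graph of this map lies in $\{G_\varphi=0\}$. So $\varphi$ is a potential for a finitely supported target, which gives $y$ mass at least $P_X(G\le h)$. With $\delta=1/(2C)$, (iii) gives
$$
P_X(G\le h)\le C^p\int(1-G/h)_+^p\,dP_X\le\tfrac12P_X(G\le h)+C^pP_X\big(G\le(1-\delta)h\big).
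$$
Absorbing the first term and iterating, we find $C_0=C_0(C,p)$ with
$$
P_X(G\le3h)\le C_0\,P_X(G\le h)\quad\text{for all }h>0. \tag{B.5}
$$

*Step 2: Linearization.* Fix $y$ in the interior of $\mathcal Y$, $y'\in\mathcal Y$, and $r\in\mathbb R$. Let $Q_r=\{v\in\mathcal X_y:F_{y,y'}(v)\le r\}$, and let $\nu_r$ be the restriction of $\mu_y$ to $Q_r$. We claim that
$$
\nu_r(S)\le C_0\,\nu_r\big(z+\tfrac12(S-z)\big) \tag{B.6}
$$
for every compact convex $S\subset\mathbb R^d$ and every $z\in S\cap Q_r$.

By decreasing approximation, we may assume that $S$ is a polytope with $z$ in its interior. Its gauge about $z$ has the form $\rho(v)=\max_j\langle\xi_j,v-z\rangle$. For small $\eta>0$, the points $y+\eta\xi_j$ lie in $\mathcal Y$. Define
$$
\psi_\eta=\max\Big\{\Phi(\cdot,y')-r,\ \max_j\big[\Phi(\cdot,y+\eta\xi_j)-\eta\langle\xi_j,z\rangle\big]\Big\}.
$$
In the coordinates $q_y$, Taylor's formula gives
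$$
\frac{\psi_\eta-\Phi(\cdot,y)}\eta=\max\Big\{\frac{F_{y,y'}-r}\eta,\ \rho\Big\}+O(\eta)
$$
uniformly on $\mathcal X_y$. The maximum on the right is nonnegative and vanishes at $z$, so the minimum of the left side is $O(\eta)$. Consequently, as $\eta\to0$, the function $G_{\psi_\eta}(\cdot,y)/\eta$ tends to $\rho$ on $Q_r$ and to $+\infty$ off $Q_r$.

Apply (B.5) with $h=\eta/2$. Fatou's lemma on the left and the reverse Fatou lemma on the right give $\nu_r(\rho\le1)\le C_0\,\nu_r(\rho\le\frac12)$. This is (B.6).

*Step 3: Interior points $y$.* The measure $\nu_r$ is atomless, because $q_y$ is injective. By (B.6) and Lemma 2, its support is convex. For large $r$ we have $\nu_r=\mu_y$, which gives Assumptions 1 and 3 at $y$.

Since $\mu_y$ has support $\mathcal X_y$,
$$
\{F_{y,y'}<r\}\subset\operatorname{supp}\nu_r\subset Q_r .
$$
Thus $Q_r=\bigcap_{r'>r}\operatorname{supp}\nu_{r'}$ is convex, which gives Assumption 2 at $y$.

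*Step 4: Boundary points $y$.* Take interior points $y_k\to y$, so that $\varepsilon_k=\max_{\mathcal X}|q_{y_k}-q_y|\to0$. Fix $x_0,x_1\in\mathcal X$ and $t\in[0,1]$. By Step 3, there is $x^k\in\mathcal X$ with
$$
q_{y_k}(x^k)=(1-t)q_{y_k}(x_0)+tq_{y_k}(x_1),
$$
and the value of $\Phi(\cdot,y')-\Phi(\cdot,y_k)$ at $x^k$ is at most the larger of its values at $x_0$ and $x_1$. Passing to a limit point of $(x^k)$ proves Assumptions 1 and 2 at $y$.

For $S$ and $z$ as in (2), apply (B.6) to $\mu_{y_k}$, the set $S+\bar B(0,\varepsilon_k)$, and the point $q_{y_k}(q_y^{-1}(z))$. This gives
$$
\mu_y(S)\le C_0\,\mu_y\big(z+\tfrac12(S-z)+\bar B(0,2\varepsilon_k)\big).
$$
Letting $k\to\infty$ proves (2). Hence (i)–(iv) are equivalent, for each $p$.

**Third part: The semi-dual and the corollary.** By (A.1), $M(\psi)-M(\varphi)=\|b-a\|_{L^1(\pi)}$. The triangle inequality shows that (v) is equivalent to (ii) with $p=1$.

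For Corollary 1, glue optimal couplings for $P_Y$ and $P_Y'$ along $P_X$ to obtain a random triple $(x,y,y')$. By (A.1), $b(y')\le a(x)\le b(y)$ almost surely, which gives the first inequality. The second follows by applying (ii) twice. ∎

### B.3. Proof of Theorem 2

**Part (a).** Sufficiency follows from Theorem 1. Suppose that $L_p(\varphi)$ is always finite.

*Step 1: A category argument.* Let $Z$ be a point or a compact segment. The convex functions on $\mathbb R^d$ that are affine on $Z$ form a complete metric space under locally uniform convergence. The functional $\varphi\mapsto\max_{x\in\mathcal X}\operatorname{diam}\partial\varphi(x)$ is upper semicontinuous. Its zero set $\mathcal C_Z$ is therefore a nonempty $G_\delta$ set, and hence a Baire space.

Convergence in $\mathcal C_Z$ implies bounded pointwise convergence of gradients on $\mathcal X$. By (A.2), the sets $\{L_p\le k\}$ are closed in $\mathcal C_Z$. One of them, with $k\ge1$, contains a nonempty open set $\mathcal O$.

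Take $\varphi\in\mathcal O$ and a supporting affine function $\ell$ at the midpoint of $Z$. Then $\ell=\varphi$ on $Z$. Mollifying $\max\{\varphi,\ell+\varepsilon\}$ for small $\varepsilon$ gives a smooth $\varphi_1\in\mathcal O$ that is affine on a convex open neighborhood $W$ of $Z$.

Let $S\subset W$ be compact and convex, with $S\supset Z$ if $Z$ is a segment, and let $z\in S\cap\mathcal X$. Choose $\varepsilon'$ so small that $S'=S+\bar B(0,\varepsilon')\subset W$, and let $\rho$ be the gauge of $S'$ about $z$. Put
$$
\psi=\varphi_1+\eta(\rho-1),\qquad\varphi_2=\varphi_1+\eta\chi,
$$
where $\chi$ is a mollification of $(\rho-1)_+$ that vanishes near $S$. For a small $\eta>0$, we have $\varphi_2\in\mathcal O$ for all sufficiently fine mollifications.

For the pair $(\varphi_2,\psi)$, evaluating (A.2) at $z$ gives $b\ge\eta$ on $S$. As the mollification is removed, $a$ tends uniformly to $\eta(1-\rho)_+$. With $\delta=1/(2k)$ we obtain
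$$
P_X(S)\le k^p\int(1-\rho)_+^p\,dP_X\le\tfrac12P_X(S')+k^pP_X\big(z+(1-\delta)(S'-z)\big).
$$
Letting $\varepsilon'\to0$ gives
$$
P_X(S)\le2k^p\,P_X\big(z+(1-\delta)(S-z)\big). \tag{B.7}
$$

*Step 2: Convexity and local doubling.* If $\mathcal X$ were not convex, we could take $Z=[z,w]$ and $S=S_\varepsilon$ from Lemma 2, contradicting (B.7). So $\mathcal X$ is convex.

Next, take for $Z$ each point of $\mathcal X$ in turn and iterate (B.7). By compactness there are $r_0>0$ and $C_0\ge1$ such that (2) holds whenever $\operatorname{diam}S\le r_0$.

*Step 3: From local to global.* Let $S\subset\mathcal X$ be compact and convex with more than one point, and let $z\in S$. Let $\|\cdot\|_S$ be the norm on the span of $S-S$ with unit ball $S-S$. Write $S[w,r]=\{v\in S:\|v-w\|_S\le r\}$, and fix an integer $m\ge4\operatorname{diam}(\mathcal X)/r_0$.

The sets $S[w,2/m]$ have diameter at most $r_0$. So for $w,w'\in S$ with $\|w-w'\|_S\le1/m$,
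$$
P_X(S[w,1/m])\le P_X(S[w',2/m])\le C_0\,P_X(S[w',1/m]).
$$
Every $w\in S$ is joined to $z$ by $m$ such steps. By the usual volume bound, at most $(2m+1)^d$ sets $S[w,1/m]$ suffice to cover $S$. Hence
$$
P_X(S)\le(2m+1)^dC_0^m\,P_X(S[z,1/m])\le(2m+1)^dC_0^{m+1}P_X\big(z+\tfrac12(S-z)\big).
$$

**Part (b).** Write $\Delta(z,x)=\varphi(z)-\ell_x(z)$, which lies between $\frac\alpha2|z-x|^2$ and $\frac\beta2|z-x|^2$.

*Sufficiency.* Since $\mathcal X$ is a convex body, there is $\kappa>0$ such that $\mathcal X\cap B(z,r)$ contains a ball of radius $2\kappa r$ whenever $z\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$.

Let $b(x)>0$, and let $z$ attain the maximum in (A.2). Put
$$
H=a(z)=b(x)+\Delta(z,x),\qquad r=\min\big\{\sqrt{H/(4\beta)},\ \operatorname{diam}\mathcal X\big\}.
$$
Then $|x-z|\le\sqrt{8\beta/\alpha}\;r$. The convex function $g=\psi-\ell_z$ satisfies $g(z)=-H$, and $-g\le a\le H/8-g$ on $B(z,r)$. Take $B(w,2\kappa r)\subset\mathcal X\cap B(z,r)$. There are two cases.

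- If $g\le H/4$ on $B(w,\kappa r)$, then $g\le-3H/8$ on the ball $\frac12(z+B(w,\kappa r))$.
- Otherwise, $g>H/4$ on a half-space whose boundary meets $B(w,\kappa r)$. This half-space contains a ball of radius $\kappa r/2$ inside $B(w,2\kappa r)$.

In both cases, $|a|\ge H/8\ge b(x)/8$ on a ball of radius $\kappa r/2$ in $\mathcal X\cap B(z,r)$. Doubling on balls gives
$$
b_+^{p/2}\le C\,\mathcal M(|a|^{p/2}),
$$
where $\mathcal M$ is the centered Hardy–Littlewood maximal operator of $P_X$. This operator is bounded on $L^2(P_X)$, and $b_-\le|a|$. Inequality (1) follows.

*Necessity.* Fix $z\in\mathcal X$ and $h>0$. Put
$$
t(x)=\big(1-\Delta(z,x)/h\big)_+,\qquad\psi=\sup_{x\in\mathbb R^d}\{\ell_x-h\,t(x)\}.
$$
Then $\psi$ is convex, $0\le a\le ht$, and $\psi(z)\le\varphi(z)-h$. By (A.2), $b\ge ht$.

Suppose that $0<t(w)\le\frac12$, and let $e=w-z$, so that $|e|^2\ge h/\beta$. For $\sigma\ge1$, the derivative of $\sigma\mapsto\Delta(z,z+\sigma e)$ is at least $\alpha|e|^2$. Hence $t$ vanishes at $x=z+\sigma e$ for some $\sigma$ with $0\le\sigma-1\le h\,t(w)/(\alpha|e|^2)$. It follows that
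$$
a(w)\le\Delta(w,x)\le\frac{\beta^2}{2\alpha^2}\,h\,t(w)^2 .
$$
Together with $a\le ht$, this gives $a\le2(\beta/\alpha)^2ht^2$ everywhere.

Put $N=2(\beta/\alpha)^2L_p(\varphi)$ and $\delta=1/(2N)$. Then (1) gives
$$
\int t^p\,dP_X\le N^p\int t^{2p}\,dP_X\le\tfrac12\int t^p\,dP_X+N^pP_X(t>\delta).
$$
By Markov's inequality,
$$
P_X\big(\Delta(z,\cdot)<(1-\delta/2)h\big)\le2(2N/\delta)^p\,P_X\big(\Delta(z,\cdot)<(1-\delta)h\big).
$$
This holds for all $z$ and $h$. Iterating it, and using the two-sided bound on $\Delta$, gives doubling on balls. ∎

### B.4. Proof of Proposition 1

All $L^p$ norms are taken under $P_X$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $P_X$ and $p$.

**Upper bound.** We use an interpolation in the manner of McCann (1997). Let $0<t\le\frac12$, and let $\mathcal X^t$ be the set of points of $\mathcal X$ at distance more than $t\operatorname{diam}\mathcal X$ from $\partial\mathcal X$.

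Suppose first that $\varphi$ is the maximum of finitely many affine functions with distinct slopes $y_i$. Let $z_i$ maximize $\langle\cdot,y_i\rangle-\psi$ on $\mathcal X$. On the open cell where only the $i$th function is maximal, put $T(x)=(1-t)x+tz_i$.

For $x$ and $x'$ in distinct cells $i$ and $j$, we have $\langle x-x',y_i-y_j\rangle>0$ and $\langle z_i-z_j,y_i-y_j\rangle\ge0$. So $T$ is injective. It has Jacobian $(1-t)^d\ge2^{-d}$ and maps almost all of $\mathcal X^t$ into $\mathcal X$. Since $\varphi\ge\ell_x$ and $\psi$ is convex,
$$
a(T(x))\ge(1-t)a(x)+t\,b(x).
$$
Together with $b\ge a$, this gives $\|b\,1_{\mathcal X^t}\|_p\lesssim\|a\|_p/t$. The bound extends to general $\varphi$ by approximation with finite maxima of supporting affine functions, whose gradients converge almost everywhere.

The set $\mathcal X\setminus\mathcal X^t$ has measure $\lesssim t$, and $|b|\le\max_{\mathcal X}|a|$. Let $\varepsilon=\|a\|_p$, which we may assume lies in $(0,1]$. The function $a$ is $2$-Lipschitz, and balls of radius $r\le1$ centered in $\mathcal X$ have measure $\gtrsim r^d$. Hence $\max_{\mathcal X}|a|\lesssim\varepsilon^{p/(p+d)}$, and
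$$
\|b\|_p\lesssim\varepsilon/t+t^{1/p}\varepsilon^{p/(p+d)} .
$$
The choice $t=\frac12\varepsilon^{1-\gamma}$ gives $\|b\|_p\lesssim\varepsilon^\gamma$.

**Sharpness.** As in Lemma 2, take an open ball $B$ disjoint from $\mathcal X$ with two points of $\mathcal X$ on its boundary. After a translation, these points are $0$ and $w$. At $w$, the boundary of $\mathcal X$ is tangent to $\partial B$, so it is transversal to the chord $[0,w]$.

Rays from $0$ close to this chord stay in $B$ until they are near $w$. By the implicit function theorem, there are a closed convex circular cone $\Gamma$ around the chord, a number $\tau_0>0$, and a positive, $1$-homogeneous $\rho_0\in C^2(\mathbb R^d\setminus\{0\})$ such that
$$
x\in\mathcal X\iff\rho_0(x)\ge1,\qquad\text{for }x\in\Gamma\setminus\{0\}\text{ with }\rho_0(x)\le1+\tau_0 .
$$
Let $\Gamma'$ be a strictly narrower cone with the same axis, or $\Gamma'=\Gamma$ if $d=1$. For small $h>0$, put $\tau=h^{d/(p+1)}$ and
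$$
\rho=\max\Big\{\frac{\rho_0}{1+\tau},\ \frac{\operatorname{dist}(\cdot,\Gamma')}h\Big\},\qquad\psi=|x|+h(\rho-1),\qquad\varphi=\max\{|x|,\psi\}.
$$
For small $h$, the function $|x|+h\rho_0/(1+\tau)$ is convex, since it is nonnegative and $1$-homogeneous with nonnegative Hessian away from $0$. So $\psi$ and $\varphi$ are convex and $2$-Lipschitz, and $a=h(1-\rho)_+$.

On $\{\rho<1\}\setminus\{0\}$, the tangent functions of $\varphi$ vanish at $0$, while $\psi(0)=-h$. Thus $b\ge h$ almost everywhere on $\mathcal X\cap\{\rho<1\}$. This set contains $\Gamma'\cap\{1\le\rho_0<1+\tau\}$, so
$$
\|b\|_p^p\gtrsim h^p\tau=h^{\gamma(p+d)} .
$$
The same set is contained in the union of a ball of radius $O(h)$ about $0$ and the layer $\Gamma\cap\{1\le\rho_0<1+\tau\}$. On the layer, $a\le h\tau$. Therefore
$$
\|a\|_p^p\lesssim h^{p+d}+h^p\tau^{p+1}=2h^{p+d} .
$$
Dividing $\varphi$ and $\psi$ by $2$ and letting $h\to0$ excludes every exponent larger than $\gamma$. ∎

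## REFERENCES

Bárány, I. & D.G. Larman (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Caffarelli, L.A. (1992a) The regularity of mappings with a convex potential. *Journal of the American Mathematical Society* 5, 99–104.

Caffarelli, L.A. (1992b) Boundary regularity of maps with convex potentials. *Communications on Pure and Applied Mathematics* 45, 1141–1151.

Caffarelli, L.A. & C.E. Gutiérrez (1996) Real analysis related to the Monge–Ampère equation. *Transactions of the American Mathematical Society* 348, 1075–1092.

Darvas, T. (2015) The Mabuchi geometry of finite energy classes. *Advances in Mathematics* 285, 182–219.

Darvas, T. (2019) Geometric Pluripotential Theory on Kähler Manifolds. arXiv preprint 1902.01982.

Delalande, A. & Q. Mérigot (2023) Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal* 172, 3321–3357.

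Ewald, G., D.G. Larman, & C.A. Rogers (1970) The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

Figalli, A., Y.-H. Kim, & R.J. McCann (2013) Hölder continuity and injectivity of optimal maps. *Archive for Rational Mechanics and Analysis* 209, 747–795.

González-Sanz, A., G. Mordant, & S. Sheng (2026) Empirical Optimal Transport Potentials: Fast Rates and a Functional Central Limit Theorem. arXiv preprint 2608.00649.

Guedj, V. (2014) The Metric Completion of the Riemannian Space of Kähler Metrics. arXiv preprint 1401.7857.

Guillen, N. & J. Kitagawa (2015) On the local geometry of maps with $c$-convex potentials. *Calculus of Variations and Partial Differential Equations* 52, 345–387.

Gunsilius, F.F. (2022) On the convergence rate of potentials of Brenier maps. *Econometric Theory* 38, 381–417.

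Hütter, J.-C. & P. Rigollet (2021) Minimax estimation of smooth optimal transport maps. *Annals of Statistics* 49, 1166–1194.

Jhaveri, Y. & O. Savin (2022) On the regularity of optimal transports between degenerate densities. *Archive for Rational Mechanics and Analysis* 245, 819–861.

Kim, Y.-H. & R.J. McCann (2010) Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society* 12, 1009–1040.

Kovalev, L.V., D. Maldonado, & J.-M. Wu (2007) Doubling measures, monotonicity, and quasiconformality. *Mathematische Zeitschrift* 257, 525–545.

Letrouit, C. & T. Manole (2026) Sharp Stability of Brenier Potentials and Its Link to Poincaré Inequalities. arXiv preprint 2610.37659.

Loeper, G. (2009) On the regularity of solutions of optimal transportation problems. *Acta Mathematica* 202, 241–283.

Ma, X.-N., N.S. Trudinger, & X.-J. Wang (2005) Regularity of potential functions of the optimal transportation problem. *Archive for Rational Mechanics and Analysis* 177, 151–183.

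McCann, R.J. (1997) A convexity principle for interacting gases. *Advances in Mathematics* 128, 153–179.

Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Villani, C. (2008) *Optimal Transport: Old and New*. Springer.
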